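# Network Kriging versus Path Stitching: A Tight Logarithmic Gap for Consistent Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network kriging predicts end-to-end metrics from a few measured paths. It relies on routing matrices having low effective rank, and Chua, Kolaczyk and Crovella left open what causes this. One sufficient cause is that a few shared segments make up most of the routes. In that case one can also predict by *stitching*, that is, by adding up measured segments.

We prove a converse for every consistent routing, including unique shortest path routing. We assume uncorrelated link metrics with known means, and measure squared error summed over all routes, relative to total variance. If the effective rank at tolerance $\epsilon$ is $k$, then stitching $O_\delta(k\log 2k)$ segments has error at most $\epsilon+\delta$, whatever the size of the network. The logarithm is necessary. For each fixed $\epsilon\in(0,1/2)$ we construct weighted $n$-node networks, with unique shortest path routing between all pairs, in which stitching needs $\Omega_\epsilon(\log n)$ times as many measurements to reach error $1-\epsilon$ as kriging needs to reach error $\epsilon$.

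## I. Introduction

Recovering an additive metric, such as delay, exactly on every route of a network takes as many measurements as the rank of the routing matrix [2]. Chua, Kolaczyk and Crovella [1] showed that approximate prediction can take far fewer, because the routing matrices they examined have low effective rank. They bounded the spectrum from above by link betweenness times the diameter, and asked what drives the low effective rank.

A second approach to prediction uses no spectral information. It measures pieces of routes and adds them up, as in iPlane [3] and path stitching [4]. If a few pieces suffice, the routing matrix is close to a matrix of low rank; see, for example, the use of this fact in [5, App. B]. The question is whether low effective rank can arise in any other way, and how much kriging, or a successor to it, could gain as a result.

The closest earlier lower bounds come from discrepancy theory. Trace inequalities originating with Chazelle and Lvov [6] have been applied to particular shortest path systems by Bodwin et al. [7]. Tofighi Mohammadi and Ebrahimi [8] bound an effective dimension for one such system, in which the number of routes shared by two links decays inversely with their separation. Balla, Hambardzumyan and Tomon [9] characterize the factorization norm of Boolean matrices in which two rows share at most one column. We also use a second spectral moment, but our bound covers every consistent routing, with overlaps of any length.

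In this paper we show that, at fixed tolerances, shared segments determine the effective rank of a consistent routing up to a logarithmic factor, and that this factor is attained. Section II states the characterization. Section III gives the resulting limit on prediction and the networks that meet it. Section IV discusses scope, and the appendices contain the proofs.

## II. Routing Matrices: Effective Rank versus Shared Segments

### A. Background

Consider a directed graph with $n_v$ nodes and a family of simple directed paths, called *routes*, each with at most $D$ links. The routing matrix $G$ has $G_{P,e}=1$ if route $P$ uses link $e$, and $0$ otherwise. A *segment* is a nonempty contiguous part of a route.

The routing is *consistent* if any two routes that visit a node $u$ and later a node $v$ agree between $u$ and $v$. Unique shortest paths are consistent, for symmetric or asymmetric link lengths. In a consistent routing of all ordered pairs, every segment is itself a route.

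Let $x$ be the vector of link metrics and $y=Gx$. We assume that the mean of $x$ is known, and subtract it. As in the experiments of [1], the covariance $\Sigma$ is diagonal. We call its entries $w_e>0$ *weights* and write $w(S)=\sum_{e\in S}w_e$. Put $A=G\Sigma^{1/2}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^TA$. The total variance is
$$T=\sum_P w(P)=\|A\|_F^2=\sum_j\lambda_j .$$
The *error* of a predictor $\hat y$ is $\mathbb E\|y-\hat y\|^2/T$. We compare three numbers.

- The **effective rank** $r(\epsilon)$ is the least $k$ with $\sum_{j>k}\lambda_j\le\epsilon T$.
- The **kriging number** $\kappa(\epsilon)$ is the least number of measured routes from which the best linear predictor has error at most $\epsilon$. This error is $\|A(I-\Pi)\|_F^2/T$, where $\Pi$ projects onto the span of the measured rows of $A$.
- The **stitching number** $s(\epsilon)$ is the least size of a set of segments with the following property. Within each route one can select link-disjoint members of the set, so that the weight of the unselected links, summed over routes, is at most $\epsilon T$.

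The last condition says that predicting each route by the sum of its selected segments has error at most $\epsilon$.

By the Eckart–Young theorem, $\sum_{j>k}\lambda_j$ is the least squared Frobenius distance from $A$ to a matrix of rank at most $k$. Hence
$$r(\epsilon)\le\kappa(\epsilon),\qquad r(\epsilon)\le s(\epsilon). \tag{1}$$
For consistent all-pairs routing we also have $\kappa(\epsilon)\le s(\epsilon)$.

Guruswami and Sinop [10, Thm. 1.1] show that, for $c\ge k$, projecting a real matrix onto the span of some $c$ of its rows gives squared Frobenius error at most $(c+1)/(c+1-k)$ times the best rank-$k$ error. Taking $c=2k-1$ gives
$$\kappa(2\epsilon)\le 2r(\epsilon). \tag{2}$$

### B. Segment Betweenness

For $\Sigma=I$, it is shown in [1] that $\lambda_k$ is at most $D$ times the $k$th largest link betweenness. This can miss low effective rank entirely. Join the centers of two very large stars by a long chain of $\ell$ bidirectional edges. All $2\ell$ chain links have nearly maximal betweenness, yet two segments carry nearly all of $T$.

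We therefore count the routes through whole segments, and discount links that have already been accounted for. Given a set $U_P\subseteq P$ of *uncovered* links for each route, define the *residual betweenness* of a segment $S$ as
$$\beta(S)=\sum_{Q\supseteq S}w(S\cap U_Q),$$
where $Q$ ranges over routes. Let $U$ be the matrix with entries $\sqrt{w_e}\,\mathbf 1[e\in U_P]$.

**Proposition II.1.** *Let the routing be consistent and the sets $U_P$ arbitrary. Suppose $u=\|U\|_F^2>0$, and put $a=\max_S\beta(S)$ and $\Lambda=\min\{D,u/a\}$. Then*
$$\|U^TU\|_F^2\le 36\,a\,u\,(1+\ln\Lambda). \tag{3}$$

Appendix A contains the proof. The left side of (3) is large when a few eigenvalues carry much of $u$. A concentrated spectrum thus forces a heavily shared segment. Since the $U_P$ are arbitrary, the argument can be repeated after that segment is removed.

### C. Characterization of Effective Rank

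This suggests a greedy procedure. Start with $U_P=P$. Choose a segment $S$ maximizing $\beta(S)$, and delete its links from $U_Q$ for every $Q\supseteq S$. Repeat until $u\le(\epsilon+\delta/2)T$. Finally, cut each chosen segment into $O(1/\delta)$ pieces so that overlaps can be discarded. The procedure takes polynomial time and computes no eigenvalues.

**Proposition II.2.** *There is an absolute constant $C$ such that the following holds for every consistent routing, every diagonal $\Sigma$ and all $\epsilon,\delta\in(0,1)$. With $k=r(\epsilon)$,*
$$s(\epsilon+\delta)\le C\,\delta^{-5}\,k\,\log\bigl(2\min\{D,\;k/\delta\}\bigr). \tag{4}$$

The proof, in Appendix B, shows that the greedy procedure attains (4). Together with (1), this answers the question in [1] for consistent routing. Up to the slack $\delta$ and a logarithm, the effective rank is small exactly when a few segments make up most of the routes.

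Consistency is needed. In the two-star example, replace every $t$th chain edge by $\ell$ parallel two-hop detours, and spread the routes evenly over them. All routes still have minimum hop count. If $t$ is a large multiple of $1/\epsilon$ and $\ell\gg t$, then $r(\epsilon)\le2$. But each segment accounts for only an $O(t/\ell)$ fraction of $T$, so $s(1/2)=\Omega(\epsilon D)$.

## III. Prediction: Kriging versus Stitching

### A. A Limit for Arbitrary Predictors

Proposition II.2 limits what better path selection or a better predictor can achieve.

**Corollary III.1.** *Let the routing be consistent, and let $x$ be Gaussian with known mean and diagonal covariance. Suppose a method observes $k$ linear functionals of $x$, possibly chosen adaptively, and predicts $y$ by any rule with error at most $\epsilon\in(0,1)$. Then, for each $\delta\in(0,1)$, stitching at most $C\delta^{-5}k\log(2k/\delta)$ segments has error at most $\epsilon+\delta$.*

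To see this, condition on the observations one at a time. The vector $\Sigma^{-1/2}x$ remains Gaussian, with covariance $I-\Pi$ for an orthogonal projection $\Pi$ of rank at most $k$. Any prediction therefore has conditional mean squared error at least $\|A(I-\Pi)\|_F^2\ge\sum_{j>k}\lambda_j$. Hence $r(\epsilon)\le k$, and (4) applies.

### B. Networks That Attain the Limit

Kriging can gain the full logarithmic factor, even when stitching is allowed a much larger error.

**Proposition III.2.** *There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,1/2)$, there are networks with $n_v$ arbitrarily large for which*
$$s(1-\epsilon)\ \ge\ \frac{c\,\epsilon}{\log^2(1/\epsilon)}\;\kappa(\epsilon)\,\log n_v . \tag{5}$$
*These networks have bidirectional links with symmetric positive lengths, every ordered pair is routed on its unique shortest path, and $\Sigma=I$.*

Here $D<n_v$ and $r(\epsilon)\le\kappa(\epsilon)\le n_v^2$. Applying (5) with a small enough tolerance shows that the logarithm in (4) has the best possible order, in $k$ and in $D$, for every fixed $\epsilon,\delta>0$ with $\epsilon+\delta<1$.

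The construction, in Appendix C, builds routes in $h$ rounds of concatenation. Every round has $N$ pieces, and each piece is used twice in the next round. Doubling the length of a piece thus halves the number of routes through it, so no segment accounts for more than an $O(1/N)$ fraction of the total. The incidence matrix, however, is a product of $h$ sparse factors. When these are randomized, the product concentrates on $O_\epsilon(N/h)$ singular directions. We realize this with shortest paths while keeping $\log n_v=O(h)$.

Several ingredients have precedents. The recursion resembles dyadic digital lines [11]. Convex lengths on layered graphs are used to force shortest paths in [12]. The spreading of singular values in products of independent matrices is familiar from the Fuss–Catalan laws [13]. The step that multiplies residuals to reduce the error has an analogue for Kronecker products in [14, Lemma 4.9].

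## IV. Discussion

Under consistent routing and at fixed tolerances, shared segments account for low effective rank up to a logarithmic factor. The remaining factor reflects a real second effect, the accumulation of overlaps across many length scales. Kriging can exploit this effect and stitching cannot.

These results concern error summed over all routes. A single summary, such as the network-wide average, may be much easier to predict. We have not optimized the constants or the dependence on $\epsilon$ and $\delta$, and (4) does not compare exact rank with exact stitching. The networks of Proposition III.2 have unequal link lengths and nodes of high degree. We do not know whether the logarithm is needed for planar networks.

## Appendix A. Proof of Proposition II.1

We use the following fact here and in Appendix B.

**Lemma A.1.** *For $t>0$, a sequence of links with nonnegative weights of total $W$ can be cut into at most $2W/t+1$ consecutive blocks, each of which is a single link or has weight at most $t$.*

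*Proof.* Take such a partition with the fewest blocks, say $m$. Any two adjacent blocks have total weight above $t$, since otherwise they could be merged. Thus $\lfloor m/2\rfloor t\le W$. ∎

Note that $0<a\le u$, so $\Lambda\ge1$. A *run* of routes $P,Q$ is a maximal set $I$ of consecutive links of $P$ that all belong to $Q$. Since routes are simple, a run is a segment of both. Put
$$z(P,Q,I)=w(I\cap U_P\cap U_Q).$$

Let $N_{ef}$ be the number of routes $P$ with $e,f\in U_P$, so that $\|U^TU\|_F^2=\sum_{e,f}w_ew_fN_{ef}^2$. At least half of the $N_{ef}^2$ ordered pairs of these routes traverse $e$ and $f$ in the same order. For such a pair, consistency places $e$ and $f$ in one run. Therefore
$$\|U^TU\|_F^2\le 2\sum_P\sum_{Q,I}z(P,Q,I)^2. \tag{6}$$

Fix $P$ with $W=w(U_P)>0$. For $0<t\le W$, let $\phi(t)$ be the sum of those $z(P,Q,I)$ that are at least $t$. We bound $\phi$ in two ways.

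First, $\phi(t)\le\sum_Qw(U_P\cap U_Q)$. This is at most $u$, and also at most $\sum_{e\in P}\beta(\{e\})\le aD$. Hence
$$\phi(t)\le a\Lambda. \tag{7}$$

Second, apply Lemma A.1 to $P$ with weights $w_e\mathbf 1[e\in U_P]$ and threshold $t/4$. This gives at most $9W/t$ blocks. A run $I$ meets at most two blocks that it does not contain. Neither is a single link, so together they weigh at most $t/2$. Thus, if $z(P,Q,I)\ge t$,
$$z(P,Q,I)\le2\sum_{\text{blocks }J\subseteq I}w(J\cap U_Q).$$
For given $J$ and $Q$, at most one run contains $J$, and in that case $Q\supseteq J$. Summing over $Q$ and $I$ gives
$$\phi(t)\le2\sum_J\beta(J)\le 18aW/t. \tag{8}$$

Using (7) for $t\le W/\Lambda$ and (8) for larger $t$,
$$\sum_{Q,I}z(P,Q,I)^2=\int_0^W\phi(t)\,dt\le aW(1+18\ln\Lambda).$$
The values of $W$ sum to $u$, so (6) yields (3). ∎

## Appendix B. Proof of Proposition II.2

We first count the greedy steps. Let $\Pi$ project onto the first $k$ right singular vectors of $A$, so that $\|A\Pi\|_F^2\ge(1-\epsilon)T$. Before each step we have $u>(\epsilon+\delta/2)T$ and $\|A-U\|_F^2=T-u$. Hence
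$$\|U\Pi\|_F\ge\sqrt{T-\epsilon T}-\sqrt{T-u}\ge\frac{u-\epsilon T}{2\sqrt T}\ge\frac{\delta\sqrt T}{4}.$$
By Cauchy–Schwarz,
$$\|U\Pi\|_F^4=\bigl(\operatorname{tr}(U^TU\Pi)\bigr)^2\le k\,\|U^TU\|_F^2 .$$
Put $X=T/a\ge1$ and $Y=9216\,k/\delta^4$. These two inequalities, with (3) and $u\le T$, give
$$X\le Y\bigl(1+\ln\min\{D,X\}\bigr).$$
Since $1+\ln X\le2\sqrt X$, we get $X\le4Y^2$, and then
$$X\le X_0:=Y\bigl(1+\ln\min\{D,4Y^2\}\bigr).$$
Each step lowers $u$ by $a\ge T/X_0$, so at most $X_0$ segments are chosen.

It remains to remove overlaps. Cut each chosen segment $S$, once and for all, using Lemma A.1 with threshold $\delta w(S)/4$. This produces at most $9X_0/\delta$ blocks in total, which is within the bound (4).

Fix a route $P$. The chosen segments contained in $P$ have union $P\setminus U_P$. Take a minimal subfamily $S_1,\dots,S_q$ with this union, ordered along $P$, and put $S_0=\emptyset$. By minimality, each link lies in at most two members, each $S_i\cap S_{i-1}$ is a possibly empty prefix of $S_i$, and the sets $S_i\setminus S_{i-1}$ partition $P\setminus U_P$.

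Select the blocks of $S_i$ that are disjoint from $S_{i-1}$. The selected blocks are link-disjoint. They cover $S_i\setminus S_{i-1}$, except for part of at most one block that straddles the end of $S_{i-1}$. That block is not a single link, so it weighs at most $\delta w(S_i)/4$. The additional weight lost on $P$ is therefore at most
$$\frac\delta4\sum_iw(S_i)\le\frac\delta2\,w(P).$$
Summed over routes, the unselected weight is at most $(\epsilon+\delta)T$. ∎

## Appendix C. Proof of Proposition III.2

Put $b=\lceil\log_2(4/\epsilon)\rceil$. Let $h$ be any multiple of $b$ with $d:=2^h\ge32/\epsilon$. Choose a prime $p$ with $hd<p\le2hd$, and put $N=dp^2$.

### 1. A random matrix product

A *butterfly of depth $q$* is a product $M=Z_q\cdots Z_1$ of matrices indexed by $\{0,1\}^q$. The entry $Z_i(z,z')$ is zero unless $z$ and $z'$ agree outside coordinate $i$. All remaining entries are independent uniform $p$th roots of unity. Each entry of $M$ is a single product of such roots, and so has modulus one.

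**Lemma C.1.** *A butterfly of depth $q\ge1$ can be written as $M=L+R$, where $L$ and $R$ are functions of $M$, $\operatorname{rank}L\le16\cdot2^q/q$, and $\mathbb E|R(z,z')|^2\le1/2$ for all $z,z'$.*

*Proof.* Let $W=MM^*/2^q$, which has unit diagonal, and put $\mu_\ell(q)=2^{-q}\,\mathbb E\operatorname{tr}W^\ell$. Splitting on the last coordinate gives
$$W=\tfrac12Z_qVZ_q^*,\qquad V=\begin{pmatrix}W'&0\\0&W''\end{pmatrix},$$
where $W'$ and $W''$ come from butterflies of depth $q-1$ independent of $Z_q$. Moreover,
$$\tfrac12Z_q^*Z_q=I+K,\qquad K=\begin{pmatrix}0&\Delta\\\Delta^*&0\end{pmatrix}.$$
Here $\Delta$ is diagonal with independent entries, each the average of two independent uniform roots. These entries have mean zero and mean squared modulus $1/2$. Since $W'$ and $W''$ have unit diagonal, averaging over $\Delta$ gives
$$\mathbb E\operatorname{tr}(V^jKVK)=\tfrac12\,\mathbb E\operatorname{tr}V^j,\qquad j=1,2 .$$

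Now expand $\operatorname{tr}W^\ell=\operatorname{tr}\bigl[(V(I+K))^\ell\bigr]$. Terms with an odd number of factors $K$ have trace zero, so
$$\mu_2(q)=\mu_2(q-1)+\tfrac12,\qquad\mu_3(q)=\mu_3(q-1)+\tfrac32\mu_2(q-1).$$
Both moments equal one at depth zero. Hence
$$\mu_2=1+\tfrac q2,\qquad\mu_3=1+\tfrac32q+\tfrac38q(q-1)\le\tfrac32\mu_2^2 .$$

Define a probability measure $\nu$ on $[0,\infty)$ by $\int f\,d\nu=2^{-q}\,\mathbb E\operatorname{tr}(Wf(W))$. It has mean $\mu_2$ and second moment $\mu_3$. The Paley–Zygmund inequality gives
$$\nu\{\lambda>\mu_2/8\}\ge(7/8)^2\cdot\tfrac23>\tfrac12 .$$
Let $L$ be the part of the singular value decomposition of $M$ corresponding to eigenvalues of $W$ above $\mu_2/8$. Since $\operatorname{tr}W=2^q$, there are at most $16\cdot2^q/q$ of these. The remainder $R=M-L$ satisfies $\mathbb E\|R\|_F^2\le4^q/2$.

Finally, let $\pi$ be the permutation matrix that flips coordinate $i$. Then
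$$\pi M=(\pi Z_q\pi)\cdots(\pi Z_{i+1}\pi)(\pi Z_i)Z_{i-1}\cdots Z_1$$
has the same law as $M$, and similarly so does $M\pi$. The map $M\mapsto R$ commutes with row and column permutations. All $4^q$ entries of $R$ therefore have the same mean squared modulus. ∎

**Lemma C.2.** *A butterfly $M$ of depth $h$ has an approximation $L$ with $\operatorname{rank}L\le16b^2d/h$ and $\mathbb E\|M-L\|_F^2\le2^{-b}d^2$.*

*Proof.* Put $q=h/b$ and group the factors, $q$ at a time, as $M=M_b\cdots M_1$. The $M_i$ are independent. Each is a direct sum of depth-$q$ butterflies acting on the $i$th group of coordinates. Applying Lemma C.1 to each summand gives $M_i=L_i+R_i$ with $\operatorname{rank}L_i\le16d/q$. Then
$$L:=M-R_b\cdots R_1=\sum_{i=1}^bM_b\cdots M_{i+1}L_iR_{i-1}\cdots R_1$$
has rank at most $16bd/q$. Because $R_i$ changes only the $i$th group of coordinates, each entry of $R_b\cdots R_1$ is a single product of $b$ independent entries. Its mean squared modulus is at most $2^{-b}$. ∎

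### 2. A hierarchy of strands

For $0\le i\le h$, a *strand of level $i$* is a triple $(\alpha,j,\gamma)$ with
$$0\le\alpha<2^{h-i},\qquad0\le j<2^i,\qquad\gamma=(\gamma_1,\gamma_2)\in\mathbb Z_p^2 .$$
We call $j$ its *slope* and $\gamma$ its *label*. Each level has $N$ strands. A strand of level zero is a *cell*, in *layer* $\alpha$ and at *height* $\gamma_1$.

For $i\ge1$, the strand $(\alpha,j,\gamma)$ stands for the concatenation of its two *halves*, the level-$(i-1)$ strands
$$\bigl(2\alpha+\tau,\ \lfloor j/2\rfloor,\ \gamma+g_{i,\alpha,j,\tau}\bigr),\qquad\tau=0,1. \tag{9}$$
To define the shifts, put $v_0(0)=0$ and $v_i(j)=2v_{i-1}(\lfloor j/2\rfloor)+j$. The first coordinate of $g_{i,\alpha,j,\tau}$ is $0$ for $\tau=0$, and $v_{i-1}(\lfloor j/2\rfloor)+j$ for $\tau=1$. The second coordinates are independent and uniform in $\mathbb Z_p$.

A strand thus has one cell in each of the layers $\alpha2^i,\dots,(\alpha+1)2^i-1$. Three properties hold for every outcome of the shifts.

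- **(a)** By induction, a strand starts at height $\gamma_1$ and ends at height $\gamma_1+v_i(j)$. From the end of its first half to the start of its second, the height rises by $j$ modulo $p$.
- **(b)** A strand is determined by its cells. The middle rise gives $j$, and the first cell then gives $\gamma$.
- **(c)** Each strand below level $h$ is a half of exactly two strands. Hence a level-$i$ strand occurs in $2^{h-i}$ strands of level $h$.

Let $F$ be the $N\times N$ incidence matrix of level-$h$ strands against cells, so that $\|F\|_F^2=Nd$. We have $F=F_h\cdots F_1$, where $F_i$ records the relation (9).

The unitary Fourier transform in $\gamma$ splits every $F_i$ into $p^2$ blocks of size $d\times d$, one for each character $\chi$ of $\mathbb Z_p^2$. The nonzero entries of a block are the numbers $\chi(g_{i,\alpha,j,\tau})$. Index the pair $(\alpha,j)$ at level $i$ by $z\in\{0,1\}^h$, where $j=z_1\cdots z_i$ and $\alpha=z_h\cdots z_{i+1}$ in binary. Then (9) replaces coordinate $i$ by $\tau$ and fixes the other coordinates.

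Consequently, for each of the $p^2-p$ characters that depend on $\gamma_2$, the block of $F$ is a butterfly of depth $h$. Approximate these blocks by Lemma C.2, and the other $p$ blocks, whose entries also have modulus one, by zero. The expected squared error is at most $2^{-b}p^2d^2+pd^2$. We may therefore fix the shifts so that some matrix $\tilde F$ satisfies
$$\operatorname{rank}\tilde F\le\frac{16b^2N}{h},\qquad\|F-\tilde F\|_F^2\le\Bigl(2^{-b}+\frac1p\Bigr)Nd. \tag{10}$$
Since $F$ is real, Eckart–Young allows us to take $\tilde F$ real.

### 3. Strands as unique shortest paths

We build an undirected graph, the *core*. Replace each cell by a chain of $N$ edges of length one, running from an *entry* node to an *exit* node. For each strand of level $i\ge1$ and slope $j$, add a *connector* from the last exit of its first half to the first entry of its second half. The connector has *rise* $j$ and length $d^2+c_i(j)$, where
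$$c_i(j)=j(j+1)/2^{i+1}\in[0,d/2).$$
Every strand now traces a path in the core.

The connectors in the gap between two consecutive layers all have the same $i$ and $\alpha$, and there are $2^{h-i}$ gaps of level $i$. For fixed $i,\alpha,j$, the label of the cell where the connector starts is a translate of $\gamma$. Each cell just before a level-$i$ gap therefore has exactly one connector into that gap of each rise $0,\dots,2^i-1$.

**Lemma C.3.** *Every level-$h$ strand traces the unique shortest path in the core between its ends.*

*Proof.* Any path between these ends traverses a full chain in every layer and a connector in every gap. If it uses at least $d$ connectors, its length is at least $Nd+d^3$. The strand has length less than $Nd+(d-1)(d^2+d/2)<Nd+d^3$. We need therefore consider only paths that cross each gap once.

Such a path is determined by its starting cell and its rises. Its total rise lies between $0$ and $\sum_i2^{h-i}(2^i-1)<p$, and is determined modulo $p$ by its ends. All competing paths thus have the same total rise.

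Let the strand have slope $j$, and put $\theta=(j+\frac12)/d$. Subtracting $\theta$ times the rise from the length of every connector does not affect the comparison. At a level-$i$ gap, the function $f(t)=c_i(t)-\theta t$ satisfies
$$f(t+1)-f(t)=(t+1)/2^i-\theta .$$
Since $2^i\theta$ is not an integer, $f$ has the unique integer minimizer $\lfloor2^i\theta\rfloor=\lfloor j/2^{h-i}\rfloor$. By (9), this is the rise that the strand uses at that gap. ∎

### 4. Routing all pairs

Let $\rho$ exceed the total length of the core. For each level-$h$ strand add two *partner gateways*, one joined to each end of the strand by an edge of length $2\rho$. Join every two gateways that are not partners by a direct edge of length $3\rho$. The graph now has $n_0=N(N+3)$ nodes. Attach $m=n_0^2$ leaves to each gateway by edges of length one. Then
$$n_v=n_0+2Nm\le3Nm,\qquad\text{so}\qquad\log n_v=O(h).$$

Between gateways that are not partners, the direct edge is uniquely shortest, because any other path has length at least $4\rho$. Between partners, the path along their strand has length below $5\rho$, while any path using a direct edge has length at least $6\rho$. By Lemma C.3, the path along the strand is uniquely shortest.

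Perturb the lengths slightly to break all remaining ties while preserving these strict comparisons. Replace each edge by two opposite links, route all ordered pairs on shortest paths, and take $\Sigma=I$.

Call a route *main* if it joins leaves of two partner gateways. Call a one in $G$ *main* if it belongs to a main route and a chain link. There are $2Nm^2$ main routes, and so $T_0=2N^2m^2d$ main ones. The other ones in $G$ have three sources:

- each main route has $d+3$ further links;
- at most $4N^2m^2$ other routes join two leaves, each with at most three links;
- at most $2n_0n_v$ routes have an end that is not a leaf, each with at most $n_0$ links.

Since $N\ge d+6$,
$$T-T_0\le2Nm^2(d+3)+12N^2m^2+6Nm^2\le14N^2m^2=7T_0/d. \tag{11}$$

### 5. Comparing the two methods

*Kriging.* The submatrix of main routes against chain links is a direct sum of two copies of $F$, one for each direction, with each row repeated $m^2$ times and each column $N$ times. Approximate it using $\tilde F$, and approximate the rest of $G$ by zero. By (10) and (11), the squared error is at most
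$$(2^{-b}+1/p+7/d)\,T_0\le(2^{-b}+8/d)\,T\le\epsilon T/2.$$
Hence $r(\epsilon/2)\le32b^2N/h$, and (2) gives
$$\kappa(\epsilon)\le64b^2N/h. \tag{12}$$

*Stitching.* Let $S$ be a segment of a main route that contains links from $\ell\ge1$ chains. These chains lie in consecutive layers. Take the largest $i$ with $2^{i+1}-1\le\ell$. Then $\ell<4\cdot2^i$, and the $\ell$ layers include a block of the form $\alpha2^i,\dots,(\alpha+1)2^i-1$.

All main routes containing $S$ have the same direction and use the same cells in this block. By (b) and (c), there are at most $m^22^{h-i}$ of them. Since $S$ has at most $N\ell$ chain links, it covers at most
$$m^22^{h-i}N\ell\le4m^2Nd=2T_0/N$$
main ones. Other segments cover no main ones.

Error at most $1-\epsilon$ requires covering at least $\epsilon T$ ones. By (11), at least $(\epsilon-7/d)T_0\ge\epsilon T_0/2$ of these are main. Therefore
$$s(1-\epsilon)\ge\epsilon N/4. \tag{13}$$

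Combining (12) and (13) gives $s(1-\epsilon)\ge\epsilon h\,\kappa(\epsilon)/(256b^2)$. Since $b=O(\log(1/\epsilon))$, $\log n_v=O(h)$, and $h$ can be arbitrarily large, this proves (5). ∎
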